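# Signed Materialization of Junction Trees: Constant-Time Out-of-Clique Queries in Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated junction tree answers a probabilistic query quickly when the query variables share a clique. Other queries require message passing, whose cost grows with the distance between the variables. Materializing additional marginals, called shortcut potentials, reduces this cost, especially when they are selected for a known query workload.

We ask whether a materialization of linear size can remove the dependence on distance altogether. The answer depends on whether subtraction is allowed. Without it, some workloads force an inverse-Ackermann expected cost on a binary Markov chain, even when the workload is known and shortcuts may overlap. With it, every junction tree has a single linear-size materialization that answers every query in time independent of the number of cliques. We assume neither positivity nor invertibility. The main tool is a linear-space structure that multiplies a vector by the product of arbitrary $d\times d$ matrices along any tree path in $O(d^2)$ time. We also give versions that use numbers of logarithmic length.

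## 1 Introduction

The junction-tree algorithm [16] compiles a Bayesian network into a tree of small probability tables, one for each *clique* of variables. An *out-of-clique* query, whose variables lie in no single clique, is answered by sending messages along the Steiner tree that connects them. Even a two-variable query may traverse the whole tree.

Kanagal and Deshpande [15] introduced *shortcut potentials*, stored marginals that let a message skip part of the tree. Ciaperoni, Aslay, Gionis and Mathioudakis [10] select shortcut potentials for a given workload and space budget, and they measure the savings against the diameter of the Steiner tree. Their setting raises a question that precedes the selection problem:

> *With a budget no larger than the junction tree itself, must distant variables cost more to query than nearby ones? If so, is the obstacle a lack of knowledge about the workload, or the kind of table that is stored?*

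We show that the obstacle is the restriction to nonnegative tables combined without subtraction. Let the tree have $n$ cliques and total table size $N$. Let $c$ and $d$ be the largest sizes of a clique table and of a separator table, and let $\alpha$ be the inverse Ackermann function. Our contributions are as follows.

- We exhibit two-variable workloads on a binary chain for which every subtraction-free materialization of linear size has expected cost $\Omega(\alpha(n))$ (Section 4.1). The bound allows division and covers every choice of shortcut potentials.
- We show that products of matrices along tree paths can be applied to a vector in $O(d^2)$ time with linear space, over any field and for singular matrices (Section 4.2). The best previous bound that we know for this problem is $O(d^2\alpha(n))$ [3, 8].
- For every budget $K\le N$, we construct a workload-oblivious materialization of size $O(K)$ that returns the probability of any assignment to $k$ variables in time $O(k(c+d^2N/K+\log k))$ (Section 4.3).
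- We obtain additive error $\varepsilon$ with numbers of $O(\log(N/\varepsilon))$ bits (Section 4.4). The time bound is unchanged when the junction tree is a path. In general $d^3$ replaces $d^2$.

Table 1 summarizes the bounds. Since $\alpha$ grows very slowly, the results concern what materialization can achieve in principle, and we make no experimental claims.

| Materialization | Time |
|---|---|
| None | $O(N)$ |
| Semigroup index [3, 8], used as in Section 4.3 | $O(c+d^2\alpha(n))$ |
| Any subtraction-free one, workload known (Theorem 1) | $\Omega(\alpha(n))$ with $c=4$, $d=2$ |
| Signed, exact arithmetic (Theorem 3) | $O(c+d^2)$ |
| Signed, logarithmic precision, paths (Theorem 4) | $O(c+d^2)$ |
| Signed, logarithmic precision, all trees (Theorem 4) | $O(c+d^3)$ |

*Table 1: Time per entry of a two-variable query under a linear budget.*

## 2 Related Work

Apart from shortcut potentials [10, 15], workload-aware materialization has been studied for variable elimination [4]. Tree contraction gives logarithmic-time queries and also supports updates [1, 11], which we do not consider.

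Skipping a path of cliques is an instance of the path-product problem in a semigroup. With linear space, $\Theta(\alpha(n))$ multiplications per query are necessary and sufficient, by results of Yao [20], Chazelle [8], and Alon and Schieber [3]. Hagerup [13] obtains such query times on graphs of bounded treewidth. Constant time is known for groups, where one divides prefix products, and for finite semigroups, with an overhead that depends on the size of the semigroup [17]. Neither case covers junction trees. Their transition matrices are real, and they become singular when separators differ in size or when dependencies are degenerate. A different gap between rings and semirings appears in Toruńczyk's work on aggregate queries [19].

Our exact construction borrows the *elder rule* of persistent homology, which discards the youngest vector in a linear dependency. On a single path, the interval decomposition of persistence modules [21] provides bases in which all the matrices are diagonal with entries $0$ and $1$. That case of Theorem 2 should therefore be regarded as known. On trees such bases need not exist: take a two-dimensional root with three children whose maps have three different lines as kernels. What is new is Lemma 1, which assembles each path product from at most $d$ relations stored at different nodes.

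Induction on rank is used to build factorization trees for sequences of matrices [2]. Lemma 2 uses a numerical form of that induction. Lemma 3 intersects a forward and a backward flag, as in the construction of covariant Lyapunov vectors [12]. It also adapts the use of Gaussian noise to condition the eigenvectors of a single matrix [5]; see [6] for noisy products. Our lower bound is a reduction from a theorem of Chazelle and Rosenberg [9].

## 3 Problem formulation

We first review message passing in Section 3.1, and then define our problems in Section 3.2.

### 3.1 Background on junction trees

**Junction trees.** Let $X$ be a set of discrete variables, each with at least two values. Let $T$ be a junction tree with $n$ nodes, rooted at a pivot $r$. A node $v$ has parent $\pi(v)$, subtree $T_v$, scope $X_v$ and table size $\mu(v)$. Its separator is $Z_v=X_v\cap X_{\pi(v)}$, with $Z_r=\emptyset$. We set $N=\sum_v\mu(v)$ and $c=\max_v\mu(v)$, and $d$ is the largest number of configurations of a separator.

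The tree is calibrated, and we keep its tables in conditional form:
$$\Pr(X)=\prod_v\Pr(X_v\mid Z_v).$$
Configurations of probability zero are ignored. A node counts as its own ancestor. If $u$ is an ancestor of $v$, then $(u,v]$ is the path from $u$ to $v$ without $u$.

**Queries and messages.** A query is a set $q$ of $k$ variables. We measure the time to compute one entry $\Pr(q=x)$ of its answer. A conditional probability is the ratio of two such entries.

The *home* of a variable is the clique closest to $r$ that contains it. For a configuration $y$ of $X_v$, let $\iota_v(y)\in\{0,1\}$ indicate that $y$ agrees with $x$ on the query variables with home $v$. The *message* $f_v(z)$ is the probability, given $Z_v=z$, that all query variables with homes in $T_v$ agree with $x$. The factorization gives
$$f_v(z)=\sum_{y:\;y|_{Z_v}=z}\Pr(y\mid z)\,\iota_v(y)\prod_{w:\,\pi(w)=v}f_w(y|_{Z_w}).\tag{1}$$
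The answer is the scalar $f_r$. If $T_w$ contains no home of a query variable, then $f_w\equiv1$ and that factor is omitted. As usual, each remaining factor and the summation cost $O(\mu(v))$.

**Shortcut potentials.** We treat messages as row vectors. For $w\ne r$, let $A_w(z',z)=\Pr(Z_w=z'\mid Z_{\pi(w)}=z)$. If $(u,w]$ consists of $w_1,\dots,w_s=w$ from top to bottom, put
$$A_{u,w}=A_{w_s}\cdots A_{w_1},\qquad A_{u,u}=I.\tag{2}$$
When $T_u\setminus T_w$ contains no home of a query variable, (1) gives $f_u=f_wA_{u,w}$.

A shortcut potential is the joint distribution of the separators that bound a connected subtree. Thus $A_{u,w}=\Pr(Z_w\mid Z_u)$ is the shortcut potential of $T_u\setminus T_w$ in conditional form. There may be $\Theta(n^2)$ of these tables.

### 3.2 Problem statement

**Cost model.** Until Section 4.4, a word holds a number or a pointer, and arithmetic operations and comparisons take unit time. Besides the tree, we allow $O(n+|X|)$ words of navigation data that do not depend on the table entries. After linear preprocessing, lowest common ancestors [14] and ancestors at a given depth [7] can be found in constant time.

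**Problem 1 (Oblivious materialization).** Given $T$ and a budget $K$, store $O(K)$ words from which $\Pr(q=x)$ can be computed quickly for all $q$ and $x$.

Its main subtask is to simulate all the tables (2) at once.

**Problem 2 (Path propagation).** Consider a rooted forest $R$ with $m$ nodes and a $d\times d$ matrix $A_v$ at every non-root node. Preprocess it so that, given a node $v$, an ancestor $u$ and a row vector $f$, the vector $fA_{u,v}$ can be computed quickly.

## 4 Complexity and algorithms

We begin with the lower bound. We then solve Problem 2, use the solution for Problem 1, and finally replace exact arithmetic with finite precision.

### 4.1 Problem complexity

Consider the chain $Y_0,\dots,Y_n$ in which $Y_0$ is a uniform bit and $Y_t$ is obtained by flipping $Y_{t-1}$ with probability $\theta_t$, where $\theta\in[0,1/2)^n$. Its junction tree is a path with $c=4$, $d=2$ and $N=4n$.

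**Definition 1.** A *subtraction-free materialization* of size $K$ stores $K$ nonnegative functions of $\theta$, each having one-sided partial derivatives at $\theta=0$. For each entry of each query, it has a circuit with binary gates $+,\times,\div$ that computes the entry for every $\theta$ without dividing by zero. The inputs are stored values, clique and separator entries, and nonnegative constants. The *cost* of a query is the largest number of inputs among its circuits.

The functions and circuits may depend arbitrarily on the workload. As in [10, 15], the evaluation plan does not depend on the numerical parameters.

The definition includes message passing with any family of shortcut potentials, overlapping or not, and with any pivots. Indeed, marginals are polynomials in $\theta$, and the only divisors are separator entries, which equal $1/2$.

**Theorem 1.** *There is a constant $\beta>0$ with the following property. For every $C\ge1$ and all sufficiently large $n$, there is a workload of two-variable queries on which every subtraction-free materialization of size at most $Cn$ has expected cost at least $\beta\,\alpha(n)$.*

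*Proof.* We use two results on building intervals of $\{1,\dots,n\}$ from singletons by binary unions, where intermediate sets may be reused. Both constants below are absolute.

- (a) Any $\ell\ge n$ intervals can be built with at most $\beta_1\ell\,\alpha(n)$ unions [3].
- (b) For each fixed integer $\rho\ge1$ and all large $n$, some list of $\rho n$ intervals requires at least $\beta_0\rho n\,\alpha(n)$ unions. This is the $\Omega(n+\ell\,\alpha(\ell,n))$ bound of [9] for $\ell$ off-line interval sums in a faithful semigroup, applied to set union, together with $\alpha(\rho n,n)\ge\alpha(n)-O(1)$.

Take the list in (b) with $\rho=\lceil2\beta_1(C+6)/\beta_0\rceil$. The workload draws an interval $[i,j]$ uniformly from the list and asks for $\{Y_{i-1},Y_j\}$. One entry of the answer is
$$\Pr(Y_{i-1}=0,\,Y_j=1)=\frac14\Big(1-\prod_{t=i}^j(1-2\theta_t)\Big).\tag{3}$$

Say that a nonnegative function $g$ *vanishes* if $g(0)=0$. Its partial derivatives at $0$ are then nonnegative, and we let $J(g)=\{t:\partial_tg(0)>0\}$. The function (3) vanishes and has $J=[i,j]$.

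Every gate computes a nonnegative function with partial derivatives at $0$. Suppose that a gate $g$ vanishes.

- If $g=g_1+g_2$, then both operands vanish and $J(g)=J(g_1)\cup J(g_2)$.
- If $g=g_1g_2$ and both operands vanish, then $J(g)=\emptyset$. If only one vanishes, then $J(g)$ is the set of that operand.
- If $g=g_1/g_2$, then $g_2(0)>0$, so $g_1$ vanishes and $J(g)=J(g_1)$.

By induction, $[i,j]$ is the union of the sets $J(g)$ of some vanishing inputs of its circuit. This remains true when each nonempty $J(g)$ is replaced with the smallest interval containing it.

There are at most $(C+6)n$ stored values and tree entries. By (a), all their intervals can be built with $\beta_1(C+6)n\,\alpha(n)$ unions. Each interval in the list then needs at most as many further unions as the cost of its query. By (b), the costs sum to at least
$$\big(\beta_0\rho-\beta_1(C+6)\big)\,n\,\alpha(n)\ \ge\ \tfrac12\beta_0\rho n\,\alpha(n).$$
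Dividing by $\rho n$ completes the proof. ∎

With one subtraction, (3) is computed in constant time from the prefix products of the numbers $1-2\theta_t$. This works because the transitions of the chain are invertible. We now remove that requirement.

### 4.2 Materializing all path shortcuts at once

**Theorem 2.** *Over any field, Problem 2 can be solved with $O(md^2)$ words, $O(md^3)$ preprocessing time and $O(d^2)$ query time.*

**Offline step.** Each node $v$ receives an invertible matrix $B_v$ with columns $b_{v,1},\dots,b_{v,d}$, and an ordering of the *slots* $1,\dots,d$. At a root we take $B_v=I$ and any ordering.

For a node $v$ with parent $w$, let $y_i=A_vb_{w,i}$, and scan the slots in the order of $w$.

- If $y_i$ is not in the span of the earlier vectors $y_j$, then slot $i$ *survives* at $v$, and we set $b_{v,i}=y_i$.
- Otherwise slot $i$ is *reset* at $v$. We store a column vector $\gamma_{v,i}$, supported on the slots that precede $i$ at $w$, such that
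$$A_v\Big(b_{w,i}-\sum_j\gamma_{v,i}(j)\,b_{w,j}\Big)=0.\tag{4}$$

The surviving columns are independent. We fill the reset slots with vectors that complete them to a basis. The order of $v$ lists the survivors first, in the order of $w$, and then the reset slots. We store $B_v$, $B_v^{-1}$, the order, and the vectors $\gamma_{v,i}$.

**Online step.** A slot may be reset many times along a path. The next lemma shows that only its first reset matters.

**Lemma 1.** *Let $u$ be an ancestor of $v$. For each slot $i$ that is reset on $(u,v]$, let $t(i)$ be the highest node of $(u,v]$ at which this happens. Let $\Gamma$ have column $\gamma_{t(i),i}$ for each such slot and zero columns otherwise. Let $\Pi$ be diagonal, with $0$ for these slots and $1$ for the others. Then $\Gamma$ is strictly upper triangular in the order of $u$, and*
$$A_{u,v}=B_v\,\Pi\,(I-\Gamma)^{-1}B_u^{-1}.\tag{5}$$

*Proof.* Suppose that slot $i$ survives at a node. Every slot that precedes $i$ there also survives there, and it precedes $i$ at the parent. Applying this observation from $w$ upwards gives:

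> $(*)$ If $i$ is not reset on $(u,w]$ and $j$ precedes $i$ at $w$, then $j$ is not reset on $(u,w]$, and $j$ precedes $i$ at $u$.

Moreover, a slot $j$ that is not reset on $(u,w]$ satisfies $b_{w,j}=A_{u,w}b_{u,j}$.

Let $i$ be reset on $(u,v]$, and put $w=\pi(t(i))$. By the choice of $t(i)$, slot $i$ is not reset on $(u,w]$. Hence $(*)$ applies to every $j$ in the support of $\gamma_{t(i),i}$, which proves triangularity. It also shows that every basis vector occurring in relation (4) at $t(i)$ is the image under $A_{u,w}$ of the corresponding column of $B_u$. That relation therefore reads
$$A_{u,t(i)}B_u(I-\Gamma)e_i=0.$$
Multiplying on the left by $A_{t(i),v}$ gives $A_{u,v}B_u(I-\Gamma)e_i=0$.

If $i$ is not reset on $(u,v]$, then $A_{u,v}B_u(I-\Gamma)e_i=A_{u,v}b_{u,i}=b_{v,i}$.

The two cases give $A_{u,v}B_u(I-\Gamma)=B_v\Pi$. Since $I-\Gamma$ is unit triangular, (5) follows. ∎

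**Algorithm 1** (propagate $f$ from $v$ to its ancestor $u$).

1. Set $g\leftarrow fB_v$.
2. For each slot $i$, in the order of $u$: if $i$ is reset on $(u,v]$, set $g_i\leftarrow g\,\gamma_{t(i),i}$.
3. Return $gB_u^{-1}$.

*Proof of Theorem 2.* Step 2 solves the triangular system $g(I-\Gamma)=fB_v\Pi$ by substitution. By Lemma 1, the algorithm returns $fA_{u,v}$, and it uses $O(d^2)$ arithmetic operations.

It remains to find the nodes $t(i)$. Let $R_i$ be the forest formed by the roots of $R$ and the nodes at which $i$ is reset, with the ancestor relation of $R$. Every node $w$ stores its nearest ancestor $\ell_i(w)$ in $R_i$. Slot $i$ is reset on $(u,v]$ exactly when $\ell_i(u)\ne\ell_i(v)$. In that case $t(i)$ is the ancestor of $\ell_i(v)$ in $R_i$ one level below $\ell_i(u)$, and it is found in constant time.

These forests take $O(md)$ words and preprocessing time. Each node also stores $O(d^2)$ numbers, which Gaussian elimination computes in $O(d^3)$ time. ∎

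The theorem extends to arbitrary paths in a tree that has a matrix for each direction of each edge. Split the path at its highest node, and handle the opposite direction with a second structure on the transposed matrices. The product (5) can be applied to a vector from either side in $O(d^2)$ time.

### 4.3 Putting everything together

Applying Theorem 2 directly to $T$ takes $O(nd^2)$ words, which can far exceed $N$. We therefore apply it to a subset of the cliques.

**Theorem 3.** *For every calibrated junction tree and every $1\le K\le N$, a materialization of $O(K)$ words can be built in $O(ncd)$ time such that, for every $q$ with $|q|=k$ and every $x$, the value $\Pr(q=x)$ is computed exactly in time*
$$O\big(k\,(c+d^2N/K+\log k)\big).$$

In particular, suppose that treewidth and variable cardinalities are bounded and that $K$ is any fixed fraction of $N$. A query then takes $O(k)$ time after sorting $k$ integers.

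*Proof.* Let $\sigma=d^2$, so that Theorem 2 uses $O(\sigma)$ words per node and $O(\sigma)$ time per call. Set $L=\sigma N/K\ge\sigma$.

**Offline component.** Process $T$ bottom-up and compute
$$\omega(v)=\mu(v)+\max\{\omega(w):w\text{ is a child of }v\text{ and not a portal}\},$$
where an empty maximum is $0$. Declare $v$ a *portal* if $\omega(v)\ge L$.

Every vertical path without portals has total table size below $L$. Every portal starts a downward path of total size at least $L$ that contains no other portal. These paths are disjoint, so there are $m\le N/L=K/\sigma$ portals.

The portals form a forest $R$ under the ancestor relation. To a portal $a$ with parent $b$ in $R$ we assign the matrix $A_{b,a}$, padded with zeros to size $d\times d$. We build the structure of Theorem 2 on $R$, using $O(m\sigma)=O(K)$ words. As navigation data, each clique records the number of portals strictly above it.

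Each matrix $A_{b,a}$ is obtained by passing $d$ unit vectors from $a$ to $b$, in $O(d(L+c))$ time. The total preprocessing time is $O(md(L+c)+md^3+N)=O(ncd)$.

**Online component.** The *key nodes* are the homes of the query variables, their lowest common ancestors, and $r$. There are at most $2k$ of them. The tree that they induce is found in $O(k\log k)$ time, by sorting the homes in preorder and taking lowest common ancestors of consecutive homes. We process this tree bottom-up. Evaluating (1) at the key nodes involves $O(k)$ factors in total and costs $O(kc)$.

Consider a key node $w\ne r$, the nearest key node $v$ strictly above it, and the child $u$ of $v$ towards $w$. The message needed at $v$ is $f_u=f_wA_{u,w}$. We compute it in three steps.

1. Pass the message upwards by (1) until it is at $u$ or at a portal $a$. This costs $O(L+c)$. If it is at $u$, stop.
2. Let $b$ be the highest portal on the path from $a$ to $u$, endpoints included. Its depth in $R$ is the number of portals strictly above $u$, so it is found in constant time. Compute $f_b=f_aA_{b,a}$ with Algorithm 1, in $O(\sigma)$ time.
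3. Pass the message from $b$ to $u$ by (1). No portal is entered, so this costs $O(L)$.

Summing $O(L+c+\sigma)=O(L+c)$ over the key nodes proves the bound. ∎

### 4.4 Relaxing the exact-arithmetic assumption

The bases $B_v$ can be exponentially ill-conditioned, so simply rounding them may destroy the answer. We now give two replacements for Theorem 2 that tolerate rounding. Their offline phases use polynomially many exact real operations, including square roots and, for paths, Gaussian sampling. All stored numbers and all online operations have bounded precision.

**Theorem 4.** *Let $0<\varepsilon<1/2$ and $1\le K\le N$. With words of $O(\log(N/\varepsilon))$ bits, every calibrated junction tree has a materialization of $O(K)$ words that returns every $\Pr(q=x)$ within additive error $\varepsilon$ in time*
$$O\big(k\,(c+d^3N/K+\log k)\big).$$
*If the tree is a path, then $d^3$ can be replaced with $d^2$.*

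Below, $\|\cdot\|$ is the Euclidean or spectral norm, and a *contraction* is a real matrix of norm at most $1$. To solve Problem 2 *with accuracy* $\delta\in(0,1/2)$ means to return a vector within distance $\delta$ of $fA_{u,v}$ whenever $\|f\|\le1$, using words of $O(\log(md/\delta))$ bits.

**Lemma 2.** *For contractions on a forest, Problem 2 can be solved with accuracy $\delta$, $O(md^3)$ words and $O(d^3)$ query time.*

*Proof.* The idea is to divide prefix products while they are well-conditioned, and to drop one dimension when they are not.

Let $\eta=\delta/(2md)$. Call a square matrix *regular* if it is invertible and every row of its inverse has norm at most $1/\eta$. If $Q$ is not regular, then some unit row vector $z$ satisfies $\|zQ\|\le\eta$: normalize either a left null vector of $Q$ or the longest row of $Q^{-1}$.

We mark certain nodes as *heads*, from the top down. A root $v$ is a head, with $P_v=I$. At any other node, let $Q_v=A_vP_{\pi(v)}$. If $Q_v$ is regular, set $P_v=Q_v$. Otherwise make $v$ a head and set $P_v=I$. Writing $h(v)$ for the nearest ancestor of $v$ that is a head, we have
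$$P_v=A_{h(v),v},\qquad Q_v=A_{h(\pi(v)),v},$$
and every $P_v$ is regular.

The heads form a forest $R'$ with parent function $\pi'(v)=h(\pi(v))$. At a non-root head $v$, take $z$ as above for $Q_v$. Let the columns of the $d\times(d-1)$ matrix $U_v$ be an orthonormal basis of the orthogonal complement of $z$. Then
$$\|Q_v-U_vU_v^{\top}Q_v\|\le\eta.\tag{6}$$
At a root, let $U_v$ be any matrix of this shape with orthonormal columns. We recurse on $R'$, with the same $\eta$ and the $(d-1)\times(d-1)$ contractions
$$A'_v=U_v^{\top}Q_vU_{\pi'(v)}.$$
The recursion stops at dimension zero, and a product through that dimension is zero. Each of the $d$ levels stores its matrices $P_v$, $P_v^{-1}$, $Q_v$ and $U_v$ in $O(md^2)$ words.

For a query, let $a_1,\dots,a_s$ be the heads on $(u,v]$ from top to bottom. The number $s$ and the nodes $a_1,a_2,a_s$ are found in constant time from $h(u)$, $h(v)$ and $R'$. If $s=0$, then $A_{u,v}=P_vP_u^{-1}$. Otherwise
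$$A_{u,v}=P_v\,Q_{a_s}\cdots Q_{a_2}\,(Q_{a_1}P_u^{-1}).$$
The last factor equals $A_{u,a_1}$, so it is a contraction. For $s=1$ we use this formula directly.

For $s\ge2$, replace $Q_{a_j}$ with $U_{a_j}U_{a_j}^{\top}Q_{a_j}$ for each $j\ge2$. All the factors are contractions, so (6) and a telescoping sum give
$$\big\|A_{u,v}-P_v\,U_{a_s}\,A'_{a_2,a_s}\,U_{a_2}^{\top}Q_{a_2}\,(Q_{a_1}P_u^{-1})\big\|\le m\eta.$$
This expression contains a single recursive query, namely $A'_{a_2,a_s}$.

Unfolding the recursion approximates $A_{u,v}$ within $dm\eta=\delta/2$ by a product of $O(d)$ contractions. Each is a stored matrix, the transpose of one, or a product of two, and all stored entries have magnitude at most $1/\eta$. Applying the factors takes $O(d^3)$ time.

With $p$ fractional bits, applying one factor to a vector of norm at most $2$ adds an error of $O(d^{O(1)}2^{-p}/\eta)$. Later factors are contractions and do not amplify this error. Hence some $p=O(\log(md/\delta))$ keeps the total rounding error below $\delta/2$. Intermediate values have magnitude $O(d^{O(1)}/\eta)$, so they fit in a word. ∎

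On a path, a small perturbation makes all the matrices diagonal in well-conditioned bases.

**Lemma 3.** *For contractions on a path rooted at an endpoint, Problem 2 can be solved with accuracy $\delta$, $O(md^2)$ words and $O(d^2)$ query time.*

*Proof.* We use a bound of Sankar, Spielman and Teng [18]. If $H$ is a fixed real $j\times j$ matrix plus independent centered Gaussian entries of variance $\eta^2$, then
$$\Pr(\|H^{-1}\|\ge\kappa)\le 2.35\sqrt j/(\kappa\eta).$$

Number the nodes $0,\dots,m$, appending a dummy node for convenience. Set $\eta=\delta/(8md)$ and $\kappa=10md^{3/2}/\eta$. Let $\tilde A_t=A_t+\eta G_t$, where the matrices $G_t$ have independent standard Gaussian entries. Almost surely every $\tilde A_t$ is invertible. Define
$$\mathcal F_t^j=\tilde A_{0,t}\operatorname{span}(e_1,\dots,e_j),\qquad
\mathcal E_t^j=\tilde A_{t,m}^{-1}\operatorname{span}(e_{j+1},\dots,e_d).$$
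The matrix $\tilde A_t$ maps $\mathcal F_{t-1}^j$ onto $\mathcal F_t^j$ and $\mathcal E_{t-1}^j$ onto $\mathcal E_t^j$.

Fix $1\le t\le m$ and $1\le j\le d$. Let the columns of $U$ and $W$ be orthonormal bases of $\mathcal F_{t-1}^j$ and $(\mathcal E_t^j)^{\perp}$. Neither space depends on $G_t$. Conditioned on the other perturbations, the bound therefore applies to $H=W^{\top}\tilde A_tU$. By a union bound, all $md$ such matrices satisfy $\|H^{-1}\|\le\kappa$ with probability at least $3/4$.

By Markov's inequality, $\sum_t\|G_t\|_F^2\le4md^2$ also holds with probability at least $3/4$. Fix an outcome in which both events hold. By the Cauchy–Schwarz inequality, $\sum_t\|\eta G_t\|\le2\eta md=\delta/4$. Hence, for all $u\le v$,
$$\|\tilde A_{u,v}-A_{u,v}\|\le e^{\delta/4}-1\le\delta/2,\qquad\|\tilde A_{u,v}\|\le2.$$

For $t\ge1$, the projection onto $\mathcal F_t^j$ along $\mathcal E_t^j$ is $P_t^j=\tilde A_tUH^{-1}W^{\top}$. For $t=0$ it is $UH^{-1}W^{\top}\tilde A_1$, with $U,W,H$ taken at $t=1$. All these projections have norm at most $2\kappa$. Also $P_t^d=I$, and we set $P_t^0=0$.

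As $j$ increases, the ranges grow and the kernels shrink, so $P_t^iP_t^j=P_t^{\min(i,j)}$. The differences $P_t^j-P_t^{j-1}$ are therefore rank-one projections that sum to $I$. Write them as $b_t^jh_t^j$, where $b_t^j$ is a unit column and $h_t^j$ is a row of norm at most $4\kappa$. The matrix $B_t$ with columns $b_t^j$ then has an inverse with rows $h_t^j$.

Since $\tilde A_tP_{t-1}^j=P_t^j\tilde A_t$, we have $\tilde A_tB_{t-1}=B_tD_t$ for a diagonal matrix $D_t$. Its diagonal entries have magnitude between $1/\kappa$ and $2$, because the case $j=d$ gives $\|\tilde A_t^{-1}\|\le\kappa$. With $\Lambda_t=D_t\cdots D_1$ and $\Lambda_0=I$, we obtain
$$\tilde A_{u,v}=B_v\,(\Lambda_v\Lambda_u^{-1})\,B_u^{-1}.$$

Store $B_t$ and $B_t^{-1}$ with $p$ fractional bits. Store $\Lambda_t$ in floating point with $p$-bit mantissas; its exponents have magnitude $O(m\log\kappa)$ and fit in a word. The entries of $\Lambda_v\Lambda_u^{-1}$ have magnitude $\|\tilde A_{u,v}b_u^j\|\le2$, so they are recovered within $O(2^{-p})$.

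The three factors are applied in $O(d^2)$ time, with rounding error $O(d^{O(1)}\kappa2^{-p})$. This is below $\delta/2$ for some $p=O(\log(md/\delta))$. ∎

*Proof of Theorem 4.* We follow the proof of Theorem 3, using Lemma 2 with $\sigma=d^3$. If $T$ is a path, we root it at an endpoint and use Lemma 3 with $\sigma=d^2$. The space and query-time bounds follow as before. It remains to supply contractions and to bound the error.

For a function $f$ on the configurations of $Z_v$, define
$$\|f\|_v=\|fS_v\|,\qquad S_v=\operatorname{diag}\big(\sqrt{\Pr(Z_v=z)}\big).$$
This is the $L^2$ norm under $\Pr$, and conditional expectation does not increase it. Hence the matrices $S_a^{-1}A_{b,a}S_b$ are contractions. Their scalings cancel along paths, and we build the structure on these matrices with accuracy $\delta=\varepsilon/(4n\sqrt d)$.

Every computed message $\hat f_v$ is clipped to $[0,1]$. Clipping does not increase its distance from any $[0,1]$-valued function. Put $\xi_v=\|\hat f_v-f_v\|_v$, and for now ignore rounding outside the structure.

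For numbers in $[0,1]$ we have $|\prod_w\hat f_w-\prod_wf_w|\le\sum_w|\hat f_w-f_w|$. Since (1) is a conditional expectation, an application of (1) gives $\xi_v\le\sum_w\xi_w$.

To propagate from a portal $a$ to a portal $b$, we submit the vector $\hat f_aS_a$, which has norm at most $1$. We receive a vector $g$ within distance $\delta$ of $\hat f_aA_{b,a}S_b$. If $\Pr(Z_b=z)\ge\delta^2$, let $\hat f_b(z)$ be the clipped value of $g(z)/\sqrt{\Pr(Z_b=z)}$. Otherwise let $\hat f_b(z)=0$. The latter configurations have total probability at most $d\delta^2$, and $\hat f_aA_{b,a}$ takes values in $[0,1]$. Therefore
$$\xi_b\le\xi_a+\delta+\delta\sqrt d.$$

A query has at most $n$ steps, and it uses each message once. These errors thus sum to at most $2n\delta\sqrt d=\varepsilon/2$.

Finally, round the tables, the scaling factors and the remaining arithmetic towards zero, with $p$ fractional bits. Every scaling factor used is at most $1/\delta$, so each step adds a further error of $O(N^{O(1)}2^{-p}/\delta)$. Some $p=O(\log(N/\varepsilon))$ makes the sum of these errors at most $\varepsilon/2$. Since $Z_r=\emptyset$, the absolute error of the answer is $\xi_r\le\varepsilon$. ∎

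**Relative error.** Suppose that every entry of every table $\Pr(X_v\mid Z_v)$ is at least $\lambda>0$. A variable with home $v$ does not belong to $Z_v$, so induction on (1) gives $\Pr(q=x)\ge\lambda^k$. Applying Theorem 4 with $\varepsilon\lambda^k$ yields relative error $\varepsilon$ for all queries on at most $k$ variables, with words of $O(\log(N/\varepsilon)+k\log(1/\lambda))$ bits.

## 5 Conclusions

Under a linear budget, no selection of shortcut potentials makes the cost of out-of-clique queries independent of the size of the tree on every workload, even when the workload is given in advance. A signed materialization achieves this for all queries at once. It rests on the fact that a product along a tree path is determined by two endpoint bases and one triangular system, however many singular matrices it contains. Independence from the size of the tree survives rounding to logarithmic precision.

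We leave two questions open. The first is whether the finite-precision bound on general trees can be lowered from $d^3$ to $d^2$. At present it improves on the semigroup bound only when $d$ is small relative to $\alpha(n)$, whereas the exact bound and the bound for paths remove the factor $\alpha(n)$ for every $d$. The second is whether relative error can be guaranteed at the same precision when tables contain zeros and answers may be exponentially small.
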